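# A sharp noise threshold for Bayesian parameter estimation in a family of multidimensional chaotic maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested filters approximate the posterior distribution of the static parameters of a dynamical system. When the system is chaotic, even the width of that distribution is in general unknown. We determine it, up to a factor $n^{o(1)}$, for a deterministic system of $d\ge2$ variables. Each variable is multiplied by an integer $b$ modulo 1. The variables are coupled by a constant forcing that acts only when the state lies in a ball of unknown radius. They are observed in wrapped Gaussian noise with standard deviations between $C_0(d)/b$ and 1. For almost every radius, centre and forcing, the posterior after $n$ observations has width $n^{-\gamma+o(1)}$, where
$$\gamma=\frac1{1+\min(1,D)},$$
and no estimator has a better local minimax exponent. Here $D\log b$ is the order-two Rényi entropy rate of the trajectory given the observations. For large $b$ and equal noise levels there is a critical level, asymptotic to $b^{-1+1/d}/(2\sqrt\pi)$. Above it the exponent is exactly $1/2$. Below it the radius is learned polynomially faster, and every approximate posterior whose log-likelihood increments have bounded expected curvature is asymptotically singular to the true one.

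## I. Introduction

Forecasting a chaotic system requires estimates of its parameters, and the data for this are usually noisy measurements of a single trajectory. How accurately do such data determine a parameter? The answer sets the resolution that a Bayesian algorithm needs. It also decides whether a smooth approximation of the likelihood can represent the remaining uncertainty.

### A. State of the art

The nested hybrid filters of Pérez-Vieites, Mariño and Míguez [1] combine a grid in the parameter space with a bank of approximate filters for the state. They are tested in [1] on a chaotic system with many variables, weak dynamical noise and strong observational noise. At each fixed time they converge to a measure $\bar\mu_n$ built from approximate likelihoods. The distance from $\bar\mu_n$ to the true posterior $\mu_n$ is not quantified there. Nested particle filters [2,3] and filters with artificial parameter dynamics [4] have further convergence guarantees, but these do not give the width of $\mu_n$ for deterministic chaos.

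Three other lines of work are relevant.

- *Regular hidden Markov models.* With nondegenerate transitions and smooth parameter dependence, the estimation error is of order $n^{-1/2}$ [5]. If the state is observed exactly, the threshold of a discontinuous autoregression can be estimated with error of order $n^{-1}$ [6].
- *Deterministic systems in observational noise.* The survey [7] describes this case as the least developed. Maximum likelihood is consistent for some hyperbolic systems [8], and unbounded noise can make it impossible to recover the trajectory [9]. Hung [10] observed that rare segments of a chaotic orbit can be very sensitive to a parameter. Horbelt and Timmer [11] found numerically, and analytically in special cases, errors that decay faster than $n^{-1/2}$.
- *Linear response.* Long-time averages of piecewise expanding interval maps need not be Lipschitz in the parameter [12]. In higher dimensions their regularity has been related to fractal dimensions and to measures conditioned on a singular set [13,14].

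We know of no published result that gives the optimal exponent for a chaotic system in several dimensions with a moving discontinuity, observed in Gaussian noise.

### B. Contribution

We find this exponent for a strongly expanding system with an on–off forcing, an idealization of the triggers used in subgrid parametrizations. The switch feeds back into the dynamics. The result holds for almost every parameter, in the noise range of assumption A.1 below.

The exponent depends on a single number $D$, which measures how many trajectories remain compatible with the data. If $D<1$, the parameter is learned faster than $n^{-1/2}$. If $D\ge1$, the exponent is $1/2$, although the dynamics is still deterministic and discontinuous. Each variable contributes to $D$, so for large $b$ the fast regime shrinks as the dimension grows. In our noise range, one unobserved variable is enough to remove it. When $D<1$, no limit measure $\bar\mu_n$ built from uniformly smooth likelihoods approximates $\mu_n$.

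The expression $\min(1,D)$ is that of the projection theorems of fractal geometry [15,16]. We borrow their method of averaging over parameters, in the transversality form of [17]. As in [18], the measure being projected depends on those parameters. Our filter estimate is of Lasota–Yorke type; see [19] for multidimensional maps and [20] for filters of expanding maps. The passage from tests to posterior concentration is classical [21].

### C. Organization of the paper

Section II describes the model and Section III defines $D$. The main theorem and its consequences are stated in Section IV, and Section V gives the conclusions. The longer proofs are in two appendices.

### D. Notation

The torus $\mathbb R^d/\mathbb Z^d$ is identified with $Q=[0,1)^d$, and $x^{(i)}$ is the $i$-th coordinate of $x$. We write $e(t)=\exp(2\pi{\rm i}t)$ and $y_{j:k}=(y_j,\dots,y_k)$. The Hellinger distance is given by $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The letter $C$ denotes constants that may change from line to line and never depend on the number of observations.

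## II. Dynamical model and problem statement

### A. State space model

Let $b$ be an integer and let
$$\lambda=(\theta,c,a)\in\Lambda=(\tfrac18,\tfrac14)\times(\tfrac38,\tfrac58)^d\times(0,1)^d .$$
The ball $B=\{x:|x-c|<\theta\}$ lies in $Q$, at distance at least $1/8$ from its boundary. The state and the observations are
$$x_{k+1}=b\,x_k+a\,1_B(x_k)\pmod 1,\qquad y_k=x_k+v_k\pmod 1. \tag{1}$$
The initial state $x_0$ is uniform on $Q$. The vectors $v_k$ are independent of each other and of $x_0$. Their coordinates are independent centred Gaussians with standard deviations $\sigma_1,\dots,\sigma_d$. We write $\varphi$ for the density of $v_k$ modulo 1, and $\sigma=\min_i\sigma_i$.

**A.1.** *We have $d\ge2$ and $C_0/b\le\sigma_i\le1$ for all $i$, where $C_0$ is a sufficiently large constant that depends only on $d$.*

In particular $b\ge C_0$. The assumption says that one observation leaves many preimages of the next state unresolved.

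### B. Probabilistic representation and problem statement

The radius $\theta$ is unknown, and all other quantities are known.

**A.2.** *The prior $\mu_0$ has a continuous, positive density on $\Theta=[1/8,1/4]$.*

Let $P_\theta$ be the law of the observations and $\mu_n$ the posterior of the radius given $y_{0:n-1}$. We seek the rate at which $\mu_n$ concentrates.

It is convenient to describe trajectories backwards. A *symbol* is a pair $(s,q)$, with either $s=0$ and $q\in\{0,\dots,b-1\}^d$, or $s=1$ and $q\in\{1,\dots,b-1\}^d$. A word $w=((s_k,q_k))_{0\le k<m}$ and a point $u\in Q$ define a *path* in $Q$ by
$$x_m=u,\qquad x_k=(x_{k+1}+q_k-s_ka)/b. \tag{2}$$
The path is *valid* if $s_k=1_B(x_k)$ for all $k<m$. Valid paths correspond one-to-one to trajectories of (1). The joint density of the word, the final state and $y=y_{0:m-1}$ is
$$W_\lambda(w,u,y)=b^{-dm}\,1\{\text{valid}\}\prod_{k<m}\varphi(y_k-x_k). \tag{3}$$
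The parameters $\theta$ and $c$ enter (3) only through validity.

## III. The entropy rate of the smoothing distribution

Draw two trajectories independently from the law of $x_{0:m-1}$ given $(y_{0:m-1},x_m)$. Averaged over the conditioning, the probability that they coincide is
$$Z_m=\iint\frac{\sum_wW_\lambda(w,u,y)^2}{\sum_wW_\lambda(w,u,y)}\,du\,dy .$$
We also set $V=b^d/\int\varphi^2$. This is the effective number of preimages compatible with one observation.

**Proposition 1.** *Under A.1, the limit $\kappa=-\lim_m m^{-1}\log Z_m$ exists for every $\lambda\in\Lambda$. It is positive, continuous in $\lambda$ and nondecreasing in each $\sigma_i$. Moreover,*
$$|\kappa-\log V|\le C/(b\sigma), \tag{4}$$
*where $C$ depends only on $d$.*

**Proof:** See Appendix A. □

We define
$$D=\frac{\kappa}{\log b},\qquad \beta=1+\min(1,D),\qquad \gamma=\frac1\beta .$$
Trajectories that share $m$ symbols start within a distance of order $b^{-m}$. Hence $D$ plays the role of a correlation dimension of the smoothing distribution.

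## IV. Convergence analysis

**Theorem 1.** *Assume A.1 and A.2. For Lebesgue-almost every $\lambda=(\theta,c,a)\in\Lambda$ and every $\epsilon>0$, the following hold.*

*(i) In $P_\theta$-probability,*
$$\mu_n\big(\{\theta':\ n^{-\gamma-\epsilon}\le|\theta'-\theta|\le n^{-\gamma+\epsilon}\}\big)\longrightarrow1 .$$

*(ii) Let $\theta_n=\theta+2n^{-\gamma-\epsilon}$. Every sequence of estimators $\hat\theta_n(y_{0:n-1})$ satisfies*
$$\liminf_{n\to\infty}\ \max_{\vartheta\in\{\theta,\theta_n\}}P_\vartheta\big(|\hat\theta_n-\vartheta|\ge n^{-\gamma-\epsilon}\big)\ge\tfrac12 .$$

**Proof:** See Appendix B. □

By (i), the posterior median attains the exponent that (ii) shows to be optimal.

The formula has a simple heuristic explanation. Changing $\theta$ by $\Delta$ affects only the trajectories that visit a shell of thickness $\Delta$. The information per observation is roughly the probability that two independent draws from the smoothing distribution both lie in this shell. If the draws separate quickly, two coincidences are needed, and they cost $\Delta^2$. If the draws agree for $\log_b(1/\Delta)$ steps, which has probability $\Delta^D$, one coincidence suffices. The information is therefore of order $\Delta^2+\Delta^{1+D}$.

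**Corollary 1 (critical noise level).** *Assume A.1, let all $\sigma_i$ equal $\sigma$, and let $b$ be large enough in terms of $d$. For each $\lambda$ there is a level*
$$\sigma_c=\frac{b^{-1+1/d}}{2\sqrt\pi}\,\big(1+O(b^{-1/d})\big)$$
*such that $\gamma>1/2$ for $\sigma<\sigma_c$ and $\gamma=1/2$ for $\sigma>\sigma_c$. If $\sigma=b^{-s}$ with $0<s<1$ fixed, then $\gamma\to1/(1+\min(1,d(1-s)))$ as $b\to\infty$.*

**Proof:** We have $\int\varphi^2=\big((2\sqrt\pi\sigma)^{-1}\sum_{k\in\mathbb Z}e^{-k^2/4\sigma^2}\big)^d$. Thus (4) gives
$$\kappa=d\log(2\sqrt\pi\,b\sigma)+O\big(\sigma^2+1/(b\sigma)\big).$$
Compare this with $\log b$ and use the monotonicity of $\kappa$ in $\sigma$. □

**Corollary 2 (partial observations).** *Suppose that $d\ge2$, that at least one variable is unobserved, and that the remaining noise levels satisfy A.1. Then Theorem 1(ii) holds with $\gamma=1/2$ for almost every $\lambda$.*

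**Proof:** Observing the missing variables with $\sigma_i=1$ can only help. Each one-dimensional factor of $\int\varphi^2$ is at most $2/\sigma_i$, so the enlarged model has $V\ge(b/2)(C_0/2)^{d-1}$. By (4) it has $D>1$, and Theorem 1(ii) applies. □

The limit measure of a nested hybrid filter [1] has the form
$$\bar\mu_n(d\vartheta)\propto\mu_0(d\vartheta)\prod_{k<n}\bar u_k(\vartheta),$$
where $\bar u_k>0$ is a function of $\vartheta$ and $y_{0:k}$ supplied by the second layer of filters.

**Corollary 3 (smooth likelihoods).** *Assume A.1 and A.2, and let $\lambda$ be as in Theorem 1 with $D<1$. Suppose that each $\log\bar u_k$ is $C^2$ in $\vartheta$ and that $\sup_kE_\theta\sup_\Theta|\partial_\vartheta^2\log\bar u_k|<\infty$. Then the total variation distance between $\bar\mu_n$ and $\mu_n$ tends to 1 in probability.*

**Proof:** Let $l=\sum_{k<n}\log\bar u_k$. Then $|l''|\le nM_n$, with $M_n$ bounded in probability. For $t$ near $\theta$ and $0\le s\le n^{-1/2}$,
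$$e^{l(t)}\le\tfrac12e^{M_n/2}\big(e^{l(t+s)}+e^{l(t-s)}\big).$$
Averaging over $s$ bounds the density of $\bar\mu_n$ near $\theta$ by $Ce^{M_n/2}\sqrt n$. For $\epsilon<\gamma-1/2$, the interval $|\theta'-\theta|\le n^{-\gamma+\epsilon}$ therefore has $\bar\mu_n$-mass tending to 0. Its $\mu_n$-mass tends to 1. □

## V. Conclusions

For model (1) under A.1, and for almost every parameter, the rate of learning is set by the dimension $D$ of the set of trajectories that the data cannot tell apart. The transition to the exponent $1/2$ occurs at $D=1$. When $D<1$, adding particles to a nested filter cannot compensate for a uniformly smooth likelihood approximation.

The theorem identifies exponents only. We have not proved that the posterior is asymptotically Gaussian when $D>1$. We also have not treated dynamical noise, unequal expansion rates, or the Lorenz 96 model of [1]. Whether an analogous comparison between an entropy rate and a Lyapunov exponent governs those cases remains open.

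## Appendix A: Proof of Proposition 1

### 1. A contraction estimate

Consider functions on $Q$ of the form $g=\int1_{K_t}\,\mathsf m(dt)$. Here $(K_t)$ is a measurable family of convex subsets of $Q$, and $\mathsf m$ is a finite signed measure. Let $\|g\|$ be the infimum of the total variation of $\mathsf m$ over such representations. Then $\sup|g|\le\|g\|$ and $\|1\|=1$.

Extend $g$ by zero outside $Q$ and put
$$T_sg(u)=b^{-d}\sum_{q\in\mathbb Z^d}g\big((u+q-sa)/b\big),\qquad s\in\{0,1\}.$$
These operators preserve integrals. Let $\tilde\varphi=\varphi^2/\int\varphi^2$. A *weight* $\omega$ is one of the functions $\varphi(y-\cdot)$, $\tilde\varphi(y-\cdot)$ or $1$. For $|\delta|\le1/32$ define
$$\mathcal Lg=T_0\big(\omega g\,1\{|x-c|\ge\theta-\delta\}\big)+T_1\big(\omega g\,1\{|x-c|<\theta+\delta\}\big).$$
For $\delta=0$ and $\omega=\varphi(y-\cdot)$, this is the unnormalized filter update. The weight $1$ corresponds to a discarded observation.

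**Lemma 1.** *We have $\|\mathcal Lg-\int\mathcal Lg\|\le\eta\|g\|$, where $\eta=C_1/(b\sigma)$ and $C_1$ depends only on $d$.*

**Proof:** Let $K\subset Q$ be convex and contained in a box with sides $R_1,\dots,R_d$. Each term in the sum defining $T_s1_K$ is the indicator of a convex subset of $Q$. It is constant unless the cell $(Q+q-sa)/b$ meets both $K$ and its complement.

Such cells lie within $\sqrt d/b$ of $\partial K$. The inner and outer parallel sets of $K$ are convex, and surface area is monotone for nested convex bodies. Hence there are at most $C\sum_i\prod_{i'\ne i}(1+bR_{i'})$ such cells. Subtracting the mean at most doubles a norm, so
$$\Big\|T_s1_K-\int T_s1_K\Big\|\le Cb^{-d}\sum_i\prod_{i'\ne i}(1+bR_{i'}). \tag{A1}$$

The $i$-th factor of $\varphi(y-x)$ equals
$$\sum_{k\in\mathbb Z}\int_0^\infty1\{|y^{(i)}+k-x^{(i)}|<R\}\,\mathsf m_i(dR),\qquad \mathsf m_i(dR)=\frac{R\,e^{-R^2/2\sigma_i^2}}{\sqrt{2\pi}\,\sigma_i^3}\,dR .$$
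At most $C(1+R)$ values of $k$ contribute. By A.1,
$$\int(1+R)\,d\mathsf m_i\le C/\sigma_i,\qquad\int(1+R)(1+bR)\,d\mathsf m_i\le Cb .$$

Now take $g=1_K$. Then $\omega g$ is a mixture of indicators of convex sets $K'$, each contained in a box. For a ball $B'$, the set $K'\cap B'$ is convex and $1_{K'\setminus B'}=1_{K'}-1_{K'\cap B'}$. Integrating (A1) gives the bound $C\sum_i1/(b\sigma_i)$, and general $g$ follows by linearity.

The density $\tilde\varphi$ is a probability mixture of translated wrapped Gaussians with deviations $\sigma_i/\sqrt2$, so the same argument applies to it. For $\omega=1$, use (A1) with $R_i=1$. □

We take $C_0$ large enough that $\eta\le1/16$. We consider only $\delta$ so small that $\int\mathcal L1\ge0.9$ for all weights. For $\delta=0$ this integral equals 1.

**Lemma 2.** *Let $\rho$ and $\hat\rho$ be probability densities within $\|\cdot\|$-distance $1/2$ of the constant $1$, and put $\rho^+=\mathcal L\rho/\int\mathcal L\rho$. Then $\|\rho^+-1\|\le4\eta$. If $\delta=0$, then also $\|\rho^+-\hat\rho^+\|\le\frac12\|\rho-\hat\rho\|$.*

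**Proof:** We have $\|\rho\|\le3/2$ and $\int\mathcal L\rho\ge0.45$, so Lemma 1 gives the first claim. For $\delta=0$, both normalizing constants are at least $1/2$, and they differ by at most $\|\rho-\hat\rho\|$. Lemma 1 then gives $\|\rho^+-\hat\rho^+\|\le(2\eta+6\eta)\|\rho-\hat\rho\|$. □

In particular, the density of $x_k$ given any subset of the earlier observations lies in $[1-4\eta,1+4\eta]$. So does the corresponding predictive density of $y_k$.

Call a path *$\delta$-valid* if, for all $k$, $s_k=0$ implies $|x_k-c|\ge\theta-\delta$ and $s_k=1$ implies $|x_k-c|<\theta+\delta$. Let $W^\delta$ be (3) with this notion of validity.

Apply to $1$ the operators with weights $\varphi(y_k-\cdot)$, $k<m$, and call the integral of the result $p^\delta(y)$. Define $\tilde p^\delta(y)$ in the same way from $\tilde\varphi$. Thus $p^0$ is the likelihood. Lemma 2 and the positivity of $\mathcal L$ give
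$$\frac{\sum_wW^\delta(w,u,y)}{p^\delta(y)},\quad\frac{\sum_wW^\delta(w,u,y)^2}{V^{-m}\tilde p^\delta(y)}\ \in[\tfrac12,\tfrac32], \tag{A2}$$
and, for a concatenation $(y,y')$ of two observation sequences,
$$\frac{p^\delta(y,y')}{p^\delta(y)\,p^\delta(y')},\quad\frac{\tilde p^\delta(y,y')}{\tilde p^\delta(y)\,\tilde p^\delta(y')}\ \in[\tfrac12,\tfrac32]. \tag{A3}$$

### 2. Freezing the parameters

Fix $\lambda_0=(\theta_0,c_0,a_0)$. From now on $W^{\pm\delta}$ and $\delta$-validity are always formed with $\lambda_0$. We write $p_0$ and $\tilde p_0$ for $p^0$ and $\tilde p^0$ at $\lambda_0$.

**Lemma 3.** *Let $\varepsilon>0$. There are $\delta>0$ and $C_\varepsilon$ with the following properties. Let*
$$U=\{\lambda:|\theta-\theta_0|+|c-c_0|+|a-a_0|<\delta/2\}.$$
*For $\lambda\in U$, words of any length $m$, and $|u-u'|\le\delta$,*
$$e^{-\varepsilon m}W^{-\delta}(w,u',y)\le W_\lambda(w,u,y)\le e^{\varepsilon m}W^\delta(w,u',y). \tag{A4}$$
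*Moreover, for all $u$ and $y$,*
$$\frac{\sum_wW^{\pm\delta}(w,u,y)}{p_0(y)},\quad\frac{\sum_wW^{\pm\delta}(w,u,y)^2}{V^{-m}\tilde p_0(y)}\ \in[C_\varepsilon^{-1}e^{-\varepsilon m},\,C_\varepsilon e^{\varepsilon m}]. \tag{A5}$$

**Proof:** By (2), replacing $(a_0,u')$ by $(a,u)$ moves each $x_k$, $k<m$, by at most $|a-a_0|/(b-1)+\delta/b$. Hence $|x_k-c|-\theta$ changes by less than $\delta$. Since $\log\varphi$ is Lipschitz, (A4) holds for small $\delta$.

Choose $J$ with $3^{1/J}\le e^{\varepsilon/2}$. For sequences of length at most $J$, the ratios $p^{\pm\delta}/p_0$ and $\tilde p^{\pm\delta}/\tilde p_0$ tend to 1 uniformly in $y$ as $\delta\to0$. Indeed, the weights are bounded, the denominators are at least $2^{-J}$, and the set of paths whose validity changes has measure tending to zero. Splitting $y$ into blocks of length $J$ and applying (A2) and (A3) gives (A5). □

### 3. Conclusion of the proof

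By (A2), $Z_m$ is within a constant factor of $V^{-m}\int\tilde p^0/p^0\,dy$. By (A3), this integral is multiplicative in $m$ up to a factor 3. Fekete's lemma shows that $\kappa$ exists and that
$$C^{-1}b^{-Dm}\le V^{-m}\int\tilde p^0/p^0\,dy\le Cb^{-Dm}. \tag{A6}$$
Both $p^0$ and $\tilde p^0$ lie between $(1-4\eta)^m$ and $(1+4\eta)^m$, which proves (4). Positivity follows from $V\ge(C_0/2)^d$, and continuity from Lemma 3.

Finally, $Z_m=\sum_wE[P(w\mid y,x_m)^2]$. Adding independent noise to $y$ cannot increase this quantity, by Jensen's inequality. This proves monotonicity. □

## Appendix B: Proof of Theorem 1

### 1. Outline of the proof

Let $P_\theta^{r,m}$ be the law of $y_{r:r+m-1}$. The main step is the following estimate on windows of logarithmic length.

**Proposition 2.** *Assume A.1. For almost every $\lambda$ and every $\epsilon>0$, the following holds for all large $\ell$. If $\Delta=2^{-\ell}$ and $\Delta\le|\theta'-\theta|\le2\Delta$, then*
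$$H^2(P_\theta^{0,\ell+1},P_{\theta'}^{0,\ell+1})\le\Delta^{\beta-\epsilon},\qquad H^2(P_\theta^{2\ell,\ell},P_{\theta'}^{2\ell,\ell})\ge\Delta^{\beta+\epsilon}. \tag{B1}$$

Lemma 4 gives the upper bound. Lemma 5 gives the lower bound with exponent 2, and Lemma 6 improves it when $D<1$. The last subsection deduces Theorem 1.

We work locally. Fix $\lambda_0$ and a small $\varepsilon>0$, take $\delta$ and $U$ from Lemma 3, and write $D_0=D(\lambda_0)$. The notation $X\lesssim Y$ means
$$X\le C_\varepsilon\,\Delta^{-C\varepsilon}\,Y,$$
where $C$ does not depend on $\varepsilon$ and neither constant depends on $\ell$. All words will have length at most $3\ell$. Thus $\lesssim$ absorbs powers of $\ell$ and the factors in Lemma 3.

If $F_\ell\ge0$ and $\int_UF_\ell\,d\lambda\lesssim\Delta^\alpha$, then Markov's inequality and the Borel–Cantelli lemma give $F_\ell(\lambda)\lesssim\Delta^\alpha$ for almost every $\lambda\in U$ and all large $\ell$. For any prescribed accuracy in the exponent, countably many such neighbourhoods cover $\Lambda$. Since $D$ is continuous, local bounds in terms of $D_0$ suffice to prove Proposition 2.

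### 2. Paths that distinguish two radii

Let $S_t=\{x:\big||x-c|-\theta\big|\le t\}$. For fixed $x,x'\in Q$ and $t\ge2\Delta$,
$${\rm Leb}\{(c,\theta):x\in S_{2\Delta},\ x'\in S_t\}\le C\Delta\min\Big(1,\frac t{|x-x'|}\Big). \tag{B2}$$
Indeed, the two conditions force $\big||x-c|^2-|x'-c|^2\big|\le Ct$. This confines $c$ to a slab of width $Ct/|x-x'|$. Given $c$, the radius lies in an interval of length $4\Delta$.

Let $\theta_-<\theta_+$ be $\theta$ and $\theta'$ in increasing order. For $\lambda\in U$ and large $\ell$, both parameter vectors lie in $U$. Let $p_\pm$ be the densities of $P_{\theta_\pm}^{r,m}$. Let $G_\pm$ be the contribution to $p_\pm$ of the paths of length $r+m$ that are valid for $\theta_\pm$ but not for $\theta_\mp$. By (3),
$$p_+-p_-=G_+-G_- .$$

A path counted in $G_+$ has a step with $x_k\in S_{2\Delta}$ and $s_k=1$. A path counted in $G_-$ has a step with $x_k\in S_{2\Delta}$ and $s_k=0$. Therefore
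$$G_+\lesssim\sum_kN_{k,1},\qquad G_-\lesssim\sum_kN_{k,0}, \tag{B3}$$
where
$$N_{k,s}(y)=\sum_w\int W^\delta(w,u,y)\,1\{x_k\in S_{2\Delta},\ s_k=s\}\,du .$$
In the indicator, $x_k$ is computed from (2) with the actual value of $a$. The functions $N_{k,s}$ do not depend on $\theta'$.

When $r>0$, the kernels and $p_0$ are understood to be integrated over $y_{0:r-1}$. In all cases Lemma 3 gives $p_0\lesssim p_\pm\lesssim p_0$.

Finally, define a measure on pairs of paths by
$$\Gamma(w,du;w',du')=\Big(\int\frac{W^\delta(w,u,y)\,W^\delta(w',u',y)}{p_0(y)}\,dy\Big)du\,du' .$$
By (A5), its total mass is $\lesssim1$. It does not depend on $\lambda\in U$, which allows us to average over $\lambda$ using (B2).

### 3. The upper bound

**Lemma 4.** *For almost every $\lambda\in U$ and all large $\ell$,*
$$H^2(P_\theta^{0,\ell+1},P_{\theta'}^{0,\ell+1})\lesssim\Delta^{1+\min(1,D_0)}.$$

**Proof:** By (B3), the left side is $\lesssim\sum_kF_k$, where $F_k=\int(N_{k,0}+N_{k,1})^2/p_0\,dy$. By (B2),
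$$\int_UF_k\,d\lambda\le C\Delta\iint\min\Big(1,\frac\Delta{|x_k-x_k'|}\Big)\,d\Gamma\,da. \tag{B4}$$

*Step 1: the common stretch.* Classify the pairs by the number $j$ of consecutive symbols on which they agree, starting at time $k$. Each word consists of an initial part, the common part of length $j$, and a final part. The two final parts are either empty or begin with different symbols. Moreover,
$$x_k-x'_k=b^{-j}(x_{k+j}-x'_{k+j}).$$

Split $y=(y^1,y^2,y^3)$ accordingly. The kernel $W^\delta$ factorizes over the three parts, and $p_0$ factorizes up to a constant by (A3). By (A5), summing over the two initial parts gives a factor $\lesssim p_0(y^1)^2$. By the Cauchy–Schwarz inequality and (A5), summing over the common part gives a factor $\lesssim V^{-j}\tilde p_0(y^2)$.

Integrate over $y^1$ and $y^2$ and use (A6). Class $j$ contributes to the double integral in (B4) an amount
$$\lesssim b^{-D_0j}\iint\min\Big(1,\frac{\Delta b^j}{|x_0-x_0'|}\Big)\,d\Gamma'\,da. \tag{B5}$$
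Here $\Gamma'$ is the measure $\Gamma$ for the final parts, restricted to pairs that are empty or differ in their first symbol. Time has been relabelled to start at 0.

*Step 2: separation.* We claim that, for $0<t\le1$,
$$\int\Gamma'(|x_0-x_0'|<t)\,da\lesssim t. \tag{B6}$$
For empty words this is immediate, because $u$ and $u'$ are independent and uniform.

Suppose that $s_0\ne s_0'$. By (2), the map $a\mapsto x_0-x_0'$ is affine. Its linear part is the identity times $-\sum_ib^{-i-1}(s_i-s_i')$, a number of modulus at least $1/(2b)$. The relevant set of $a$ therefore has measure at most $Ct^d$, and $\Gamma'$ has mass $\lesssim1$.

Suppose instead that $s_0=s_0'$ and $q_0\ne q_0'$. Then $|x_0-x_0'|<t$ forces $x_1$ to lie within $bt$ of a face of $Q$. By (A5), the first marginal of $\Gamma'$ is $\lesssim b^{-dm}1\{\delta\text{-valid}\}\,du$, where $m$ is the length of the word. This last measure has total mass $\lesssim1$ for every $m\le3\ell$.

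If a point of a $\delta$-valid path lies within $\tau<1/b$ of a face, its symbol must have $s=0$. One coordinate of $q$ is then determined, and the next point lies within $b\tau$ of the same face. Each such step allows at most $b^{d-1}$ symbols, and so costs a factor $1/b$. There are $\log_b(1/t)-O(1)$ such steps. If the word ends earlier, the remaining factor comes from the restriction on $u$. This proves (B6).

*Step 3: summation.* By (B6), the expression (B5) is $\lesssim b^{-D_0j}\min(1,\Delta b^j)$. Its sum over $j$ is $\lesssim\Delta^{\min(1,D_0)}$. Inserting this in (B4) and applying the Borel–Cantelli argument proves the lemma. □

### 4. A lower bound for every $D$

**Lemma 5.** *(a) For almost every $\lambda$, every $\epsilon>0$ and all large $\ell$,*
$$H^2(P_\theta^{2\ell,\ell},P_{\theta'}^{2\ell,\ell})\ge\Delta^{2+\epsilon}.$$
*(b) For every $\lambda$ and $\Delta_0>0$ there are $m$ and $h>0$ such that $H(P_\theta^{r,m},P_{\theta'}^{r,m})\ge h$ for all $r$ and all $\theta'\in\Theta$ with $|\theta'-\theta|\ge\Delta_0$.*

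**Proof:** *Step 1: unbiased statistics.* Write $\xi\in\mathbb Z^d$ as $\sum_{i<m}b^i\xi_i$, with $\xi_i\in\mathbb Z^d$, $|\xi_i|_\infty<b$ and $m\ge1$ minimal. Along a trajectory,
$$x_i=b^ix_0+a\sum_{k<i}b^{i-1-k}s_k\pmod 1 .$$
Hence
$$s_0\,e(\xi\cdot x_0)=s_0\prod_{i<m}e(\xi_i\cdot x_i)\prod_{k<m}e(t_ks_k),$$
with real numbers $t_k$ that do not depend on the radius. Also,
$$e(t_ks_k)=1+(e(t_k)-1)s_k,\qquad s_k=\frac{e(x_{k+1}^{(1)}-bx_k^{(1)})-1}{e(a^{(1)})-1}.$$

Thus $s_0e(\xi\cdot x_0)$ is a trigonometric polynomial in $x_0,\dots,x_m$, the same for every radius. Its frequencies are bounded independently of $m$, and its coefficients have absolute sum at most $C^m$.

Replace each character $e(\zeta\cdot x_k)$ by $e(\zeta\cdot y_k)/E[e(\zeta\cdot v_k)]$. After a time shift, this gives a function of $y_{r:r+m}$ that is bounded by $(2+|\xi|)^C$. For every radius its expectation is $E[1_B(x_r)e(\xi\cdot x_r)]$.

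Let $h_\pm\in[1/2,3/2]$ be the density of $x_r$ under $\theta_\pm$, and let $B_\pm$ be the corresponding ball. Let $\psi$ be a smooth function on the torus and $R\ge2$. Since $\int|p_+-p_-|\le2H$, we obtain
$$\Big|\int\psi\,(1_{B_+}h_+-1_{B_-}h_-)\Big|\le R^{C}\sup|\psi|\;H(P_{\theta}^{r,m},P_{\theta'}^{r,m})+2\sum_{|\xi|>R}|\hat\psi(\xi)| \tag{B7}$$
whenever $m\ge\log_bR+2$. Here $C$ may depend on $a$.

For (b), take a fixed nonzero $\psi\ge0$ supported in the annulus of width $\Delta_0$ that adjoins the sphere of radius $\theta$ on the side of $\theta'$. The left side of (B7) is at least $\frac12\int\psi$. A fixed large $R$ gives the claim.

*Step 2: nearby radii.* Let $r=2\ell$ and $t=\Delta^\tau$, with $0<\tau<1/2$. Choose $\psi$ with values in $[0,1]$, equal to 1 on $S_{t/2}$, supported in $S_t$, and with derivatives of order $N$ bounded by $C_Nt^{-N}$. Take $R=t^{-2}$. For large $\ell$ the last term of (B7) is at most $\Delta^2$, and the left side is at least
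$$\frac\Delta C-\int_{S_t}|h_+-h_-|. \tag{B8}$$

Let $\mathcal W$ be the set of words of length $r$ that are $\delta$-valid at some point of a fixed finite $\delta$-net of $Q$. By (A4), it contains every word that is valid somewhere for some $\lambda\in U$. Integrating (A5) over $y$ gives $|\mathcal W|\lesssim b^{dr}$. Now
$$\int_{S_t}|h_+-h_-|\le b^{-dr}\sum_{k<r}\sum_{w\in\mathcal W}\int1\{x_k\in S_{2\Delta},\ u\in S_t\}\,du .$$

The map $u\mapsto x_k-u$ is a similarity with ratio at least $1/2$. Since $d\ge2$, we have $\int|x_k-u|^{-1}du\le C$. By (B2), the integral over $U$ of the right side above is therefore $\lesssim\Delta t$.

Take $\varepsilon$ small in terms of $\tau$. Then the integral in (B8) is at most $\Delta t^{1/2}$, for almost every $\lambda$ and all large $\ell$. Inequality (B7) now gives $H\ge\Delta^{1+C\tau}$. Letting $\tau\to0$ along a sequence proves (a). □

### 5. The lower bound when $D<1$

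**Lemma 6.** *Suppose that $D_0<1$ and that $\varepsilon$ is small enough. For almost every $\lambda\in U$ and all large $\ell$,*
$$H^2(P_\theta^{2\ell,\ell},P_{\theta'}^{2\ell,\ell})\gtrsim\Delta^{1+D_0}.$$

**Proof:** It suffices to use the shorter window with $r=2\ell$ and $m=\lceil\log_b(4\sqrt d/\Delta)\rceil$. On that window,
$$H^2\gtrsim\int\frac{(G_+-G_-)^2}{p_0}\ge\int\frac{G_-^2}{p_0}-2\int\frac{G_+G_-}{p_0}. \tag{B9}$$

*Step 1: the cross term.* By (B2),
$$\int_U\int\frac{N_{k,1}N_{k',0}}{p_0}\,dy\,d\lambda\le C\Delta^2\iint\frac{1\{s_k=1,\ s'_{k'}=0\}}{|x_k-x'_{k'}|}\,da\,d\Gamma .$$
Because $s_k\ne s'_{k'}$, the map $a\mapsto x_k-x'_{k'}$ is again a similarity with ratio at least $1/(2b)$. The integral over $a$ is bounded, since $d\ge2$. By (B3), for almost every $\lambda\in U$ and all large $\ell$,
$$\int G_+G_-/p_0\lesssim\Delta^2. \tag{B10}$$

It remains to show that $\int G_-^2/p_0\gtrsim\Delta^{1+D_0}$. We will show that the shell receives its proportional share of the words responsible for $Z_m$.

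*Step 2: a random word.* Let $j=\lceil\varepsilon m\rceil$ and let $u_0$ be the centre of $Q$. For a word $\tilde w$, put
$$z(\tilde w)=\int W^{-\delta}(\tilde w,u_0,y)^2/p_0(y)\,dy,$$
with no observations discarded. By (A5) and (A6),
$$\sum_{|\tilde w|=m-j}z(\tilde w)\gtrsim\Delta^{D_0}. \tag{B11}$$

Lemma 1 gives $p_0(y_0,y')/p_0(y')\in[1-\eta,1+\eta]$. Hence prepending a $(-\delta)$-valid symbol multiplies $z$ by $b^{-2d}\int\varphi^2$, up to a factor between $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$. At least $b^d/2$ symbols can always be prepended, namely those with $s=0$ whose cell misses the enlarged ball. Consequently, if $\tilde w$ is drawn with probability proportional to $z$, any given prefix of length $i$ has probability at most $(4b^{-d})^i$.

Build a random word $w$ of length $m$ from three independent parts:

1. one symbol, uniform among those with $s=0$;
2. $j-1$ independent symbols, uniform among those with $s=0$ and $q^{(1)}<\lfloor b/16\rfloor$;
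3. a word $\tilde w$ of length $m-j$, drawn with probability proportional to $z(\tilde w)$.

The symbols of the second part are valid for all parameters. Let $u$ be uniform on $Q$ and independent of $w$, and let $\nu$ be the law of $x_0(w,u)$. This measure depends on $a$, but not on $(c,\theta)$.

Every prefix of $w$ of length $i$ has probability at most $(32b^{-d})^i$. For a fixed sequence $s_0,\dots,s_{i-1}$, the images of $Q$ under these prefixes are distinct cubes of a grid with spacing $b^{-i}$. A ball of radius $b^{-i}$ therefore meets at most $C2^i$ of them. At scales below $b^{-m}$ we also use the uniformity of $u$. Since $d\ge2$ and $b$ is large, it follows that
$$\nu(\text{ball of radius }t)\le Ct^{3/2}\qquad\text{for all }t>0 .$$
Convolving $\nu$ with a bump function of width comparable to $1/R$, and applying Parseval's identity, gives
$$\sum_{|\xi|\le R}|\hat\nu(\xi)|^2\le CR^{d-3/2}. \tag{B12}$$

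*Step 3: the mass of the shell.* Let $A$ be the centred annulus with radii between $\theta+\Delta/4$ and $\theta+3\Delta/4$ if $\theta'>\theta$. If $\theta'<\theta$, use the radii between $\theta-3\Delta/4$ and $\theta-\Delta/4$. Let $\bar\nu$ be the average of $\nu$ over translations of the last coordinate.

Every line in that direction which passes within $1/10$ of $c$ meets $c+A$ in a set of length at least $\Delta/2$. The first symbol of $w$ is uniform, so $\bar\nu(c+A)\ge\Delta/C$.

The last coordinates of the first $j$ digits are independent and uniform. Hence $\nu$ is invariant under translation by $b^{-j}$ in the last coordinate. The Fourier coefficients of $\nu-\bar\nu$ therefore vanish for $|\xi|<b^j$.

The Fourier transform of the surface measure of a sphere is $O(|\xi|^{-(d-1)/2})$ [15], so $|\widehat{1_A}(\xi)|\le C\Delta|\xi|^{-(d-1)/2}$. Parseval's identity and (B12) yield
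$$\int_Q|(\nu-\bar\nu)(c+A)|^2\,dc\le C\Delta^2\sum_{|\xi|\ge b^j}\frac{|\hat\nu(\xi)|^2}{|\xi|^{d-1}}\le C\Delta^2b^{-j/2}.$$
The factor $b^{-j/2}$ is summable in $\ell$. By Chebyshev's inequality, Fubini's theorem and the Borel–Cantelli lemma,
$$\nu(c+A)\ge\Delta/C \tag{B13}$$
for almost every $\lambda\in U$, both choices of $A$, and all large $\ell$.

*Step 4: the main term.* Call a word of Step 2 *good* if $x_0(w,u)\in c+A$ for some $u$. The set $x_0(w,Q)$ has diameter at most $\Delta/4$. For a good word it therefore lies between the spheres of radii $\theta_-$ and $\theta_+$. The first step of a good word is then valid for $\theta_-$ and not for $\theta_+$.

The density of $x_r$ is at least $1/2$. Hence
$$G_-(y)\ge\frac12\sum_{w\ \rm good}\int W_{(\theta_-,c,a)}(w,u,y)\,du\ \gtrsim\sum_{w\ \rm good}W^{-\delta}(\tilde w,u_0,y'),$$
where $y'$ consists of the last $m-j$ observations. For the second inequality we restricted to $|u-u_0|\le\delta$ and used (A4). The first $j$ steps cost at most a factor $C^j\lesssim1$, because $\varphi$ is bounded below.

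Lemma 2 and (A3) also give $p_0(y)\lesssim p_0(y')$. Keeping only the diagonal terms of the square,
$$\int\frac{G_-^2}{p_0}\gtrsim\sum_{w\ \rm good}z(\tilde w)\ge\nu(c+A)\sum_{\tilde w}z(\tilde w)\gtrsim\Delta^{1+D_0},$$
by (B11) and (B13). Since $D_0<1$, this dominates (B10) when $\varepsilon$ is small, and (B9) completes the proof. □

Lemmas 4, 5 and 6 prove Proposition 2.

### 6. From windows to the posterior

Fix $\lambda$ as in Proposition 2. Let $p_\vartheta^n$ be the density of $y_{0:n-1}$ under the radius $\vartheta$, and let $\epsilon'>0$ be small compared with $\epsilon$.

*Radii that cannot be distinguished.* Let $\Delta=2^{-\ell}\le|\theta'-\theta|\le2\Delta$. By Lemma 2, the predictive densities of $y_k$ lie in $[1/2,3/2]$. Their Kullback–Leibler divergence is therefore at most a constant times their squared Hellinger distance.

For $k\ge\ell$, restarting both filters from the uniform density at time $k-\ell$ changes these densities by at most $2^{-\ell}$. Also, the density of $y_{k-\ell:k-1}$ is at most $\frac32p_\theta^\ell$. Write $\pi$ and $\pi'$ for the restarted predictive densities. The triangle inequality in $L^2$ gives
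$$\int p_\theta^\ell\,H^2(\pi,\pi')\le4H^2(p_\theta^{\ell+1},p_{\theta'}^{\ell+1}).$$
The terms with $k<\ell$ obey the same bound without a restart. The chain rule and (B1) now yield, for all $\theta'$ near $\theta$,
$${\rm KL}(p_\theta^n\,\|\,p_{\theta'}^n)\le Cn\,|\theta'-\theta|^{\beta-\epsilon'}. \tag{B14}$$

By Pinsker's inequality, the total variation distance between $p_\theta^n$ and $p_{\theta'}^n$ tends to zero uniformly on $I_n=\{|\theta'-\theta|\le n^{-\gamma-\epsilon/2}\}$. This proves part (ii), because no estimate lies at distance less than $n^{-\gamma-\epsilon}$ from both $\theta$ and $\theta_n$.

It also shows that $\int_{I_n}(p^n_{\theta'}/p^n_\theta)\,d\mu_0\ge\mu_0(I_n)/2$ with probability tending to 1. The same integral over $I_n'=\{|\theta'-\theta|\le n^{-\gamma-\epsilon}\}$ has expectation $\mu_0(I_n')=o(\mu_0(I_n))$. Hence $\mu_n(I_n')\to0$ in probability.

*Radii that can be distinguished.* Split time into blocks of length $r+m$. By Lemma 2 with weight 1, given any observations before a block, the law of its last $m$ observations is within Hellinger distance $C2^{-r}$ of $P_\vartheta^{r,m}$.

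Suppose that $H(P_\theta^{r,m},P_{\theta'}^{r,m})\ge h\ge4C2^{-r}$. Then the two conditional laws of each block are at distance at least $h/2$. Integrating out the blocks from last to first gives
$$\int\sqrt{p_\theta^np_{\theta'}^n}\le(1-h^2/8)^{\lfloor n/(r+m)\rfloor}.$$
Use (B1) for $\theta'$ near $\theta$, and Lemma 5(b) with a fixed large $r$ otherwise. For large $n$, the left side is then at most $\exp(-n^{\epsilon/2})$ throughout
$$F_n=\{\theta'\in\Theta:|\theta'-\theta|\ge n^{-\gamma+\epsilon}\}.$$

For any two radii $\vartheta$ and $\vartheta'$, trajectories with a common initial state agree until they enter the annulus between the two spheres. All state densities are at most $3/2$. Hence the total variation distance between $p_\vartheta^n$ and $p_{\vartheta'}^n$ is at most $Cn|\vartheta-\vartheta'|$.

Take an $n^{-6}$-net of $F_n$ with $O(n^6)$ points. Let $\Phi_n$ be the indicator that some point of the net has likelihood at least $p_\theta^n$. The two preceding bounds give
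$$E_\theta\Phi_n\to0,\qquad\sup_{\theta'\in F_n}E_{\theta'}(1-\Phi_n)\le Cn^{-5}.$$
Therefore
$$E_\theta\Big[(1-\Phi_n)\int_{F_n}\frac{p_{\theta'}^n}{p_\theta^n}\,d\mu_0\Big]\le Cn^{-5}.$$

On the interval $|\theta'-\theta|\le n^{-2}$, the total variation distance to $p^n_\theta$ tends to zero. So $\int_\Theta(p_{\theta'}^n/p_\theta^n)\,d\mu_0\ge n^{-2}/C$ with probability tending to 1. It follows that $\mu_n(F_n)\to0$ in probability. Together with $\mu_n(I_n')\to0$, this proves part (i). □
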